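\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Stability Proof and a Corrected Safety Condition for Task Space Synchronization with Time-Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short stability proof is given for the adaptive controller of Bhattacharya, Guthikonda and Dani, which synchronizes an uncertain robot with a human hand observed with a constant delay. One Barrier Lyapunov Function (BLF) identity and one scalar comparison replace the three Lyapunov-Krasovskii (LK) functionals and the supplementary bounds of the original analysis. As in that analysis, the hand trajectory and two of its derivatives are bounded, the true and estimated Jacobians have bounded inverses, and a finite excitation condition holds. If the delayed error starts inside the barrier, then for every delay and all positive gains the closed-loop signals are bounded, the end-effector respects its Cartesian limits, and the current-time error is uniformly ultimately bounded. The further claim that the current-time error stays inside the barrier is false as originally stated, as an example shows. It is proved here, for compact sets of initial states with both errors inside the barrier, in two cases. In the first, the gains are arbitrary and the delay is small. In the second, the gains are large, the excitation condition holds from the start, and each coordinate of the hand moves less than the barrier half-width during one delay interval. This last bound cannot be increased.
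\end{abstract}

\section{Introduction}
A robot that follows a human partner receives the partner's position late, because sensing and communication take time. Its controller has access only to the error with respect to an earlier position, while the quality and safety of the task depend on the error with respect to the present one. A controller for this situation, with unknown robot kinematics and dynamics, is proposed in \cite{BGD}, together with a theorem on semi-globally uniformly ultimately bounded (SGUUB) synchronization inside a safe set. In this paper, the same controller is analyzed by a much shorter argument, and the safety part of the theorem is corrected.

Delays in the coupling between agents are studied for consensus in \cite{OSM} and for networks of manipulators in \cite{ChungSlotine,LiuChopra}. BLFs for output constraints are developed in \cite{Tee}. They have recently been combined with time-delay estimation in \cite{Gupta} and with delayed inputs in \cite{Flores}. In these delay problems, past values of the controlled state enter the feedback loop. The work closest to the present paper is \cite{BGD} and its predecessor \cite{BGD23}, which, as described in \cite{BGD}, synchronizes to the delayed human state. The proof in \cite{BGD} builds its Lyapunov function from the current-time errors. Since the controller uses the delayed errors, many mismatch terms appear, and these are dominated with three LK functionals and three appendices of estimates.

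The contribution of this work rests on the observation that the delay acts only on an external signal. The robot simply tracks the reference $p_h(t-T)$, and in the delayed errors every cross term of the Lyapunov derivative cancels. This computation is classical. It combines the passivity argument of \cite{SlotineLi}, the adaptive Jacobian argument of \cite{Cheah}, the BLF of \cite{Tee}, the $\sigma$-modification of \cite{IK}, and the two-phase analysis of integral concurrent learning (ICL) in \cite{Parikh}. A scalar comparison then carries the result over to the current-time error. Under the assumptions used in the proof in \cite{BGD}, with the delayed error initially inside the barrier, boundedness and the synchronization estimate follow for all delays and all positive gains. The invariance of the safe set for the current-time error cannot be proved as printed in \cite{BGD}, since it fails in the example of Section~\ref{sec:example}. It is established instead under either a small-delay condition or a large-gain condition. The latter requires excitation from the initial time and a bound on the hand displacement that cannot be increased.

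\section{Kinematic and Dynamic Model}
\subsection{Joint Space Dynamics}
The model and the controller are those of \cite{BGD}. The joint vector $\theta\in\mathbb{R}^n$ obeys
\begin{equation}
M(\theta)\ddot\theta+C(\theta,\dot\theta)\dot\theta+f(\dot\theta)+G(\theta)=\tau_r, \label{eq:EL}
\end{equation}
whose terms are locally Lipschitz and linear in an unknown constant vector $\zeta_y$. \textbf{Property 1}: $M$ is symmetric, and $\underline m I\le M\le\bar m I$ with $\underline m>0$. \textbf{Property 2}: $\dot M-2C$ is skew-symmetric.

The hand position is $p_h(t)\in\mathbb{R}^n$, the delay is a constant $T\ge0$, and $p_{hT}(t)=p_h(t-T)$.

\begin{assumption}\label{as:meas}
The signals entering the control law, including $\theta$ and $\dot\theta$, are measured.
\end{assumption}

\begin{assumption}\label{as:human}
For $t\ge-T$, the trajectory $p_h$ is smooth, $|p_{hi}|<k_{hi}$, $\|\dot p_h\|\le p_2$, and $\ddot p_h$ is bounded.
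\end{assumption}

The displacement of the hand over one delay interval is denoted by $\delta=p_h-p_{hT}$. The vector $d$ has the entries
\begin{equation}
d_i=\sup_{t\ge0}|\delta_i(t)|\le p_2T. \label{eq:d}
\end{equation}

\subsection{Kinematics and Jacobian}
The end-effector position is $p=h_p(\theta)\in\mathbb{R}^n$, so that $\dot p=J_p(\theta)\dot\theta$. \textbf{Property 3}: $J_p(\theta)=J(\theta,\zeta_j)$ for an unknown constant vector $\zeta_j$, where $J$ is smooth and $J(\theta,\zeta)\dot\theta=W_j(\theta,\dot\theta)\zeta$ for every $\zeta$.

Estimates are marked by hats. The estimation errors are $\tilde\zeta_j=\zeta_j-\hat\zeta_j$ and $\tilde\zeta_y=\zeta_y-\hat\zeta_y$, and $\hat J_p=J(\theta,\hat\zeta_j)$.

\begin{assumption}\label{as:jac}
There is a constant $\bar j$ such that $\|J_p^{-1}(\theta)\|\le\bar j$ for all $\theta$, and $\|\hat J_p^{-1}\|\le\bar j$ along the solutions considered.
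\end{assumption}

\begin{remark}\label{rem:jac}
In \cite{BGD} this bound is stated for $J_p$ and is applied to $\hat J_p$ in the proof. The bound on $J_p^{-1}$ is used below only through Hadamard's theorem \cite{Plastock}: a $C^1$ map of $\mathbb{R}^n$ to itself whose derivative has a uniformly bounded inverse is a diffeomorphism. Thus $\theta$ is bounded whenever $p$ is. For revolute joints with angles taken modulo $2\pi$, this step is unnecessary.
\end{remark}

\section{Safe Synchronization with Delayed Information}
\subsection{Error System}
The delayed and current-time errors are
\begin{equation}
e_{pT}=p_{hT}-p,\qquad e_p=p_h-p=e_{pT}+\delta. \label{eq:errors}
\end{equation}
Given the end-effector limits $k_{ri}>k_{hi}$, let $k_{mi}=k_{ri}-k_{hi}$ and $\bar k=\max_ik_{mi}$. The barrier is the boundary of the open box
\[
\Omega=\{e\in\mathbb{R}^n:|e_i|<k_{mi},\ i=1,\dots,n\}.
\]
The controller uses the auxiliary signals
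\begin{gather}
b_i=\frac{e_{pT,i}}{k_{mi}^2-e_{pT,i}^2},\quad i=1,\dots,n, \label{eq:b}\\
v=\hat J_p^{-1}(\dot p_{hT}+k_1b),\qquad \eta_T=v-\dot\theta, \label{eq:eta}
\end{gather}
where $b$ is the vector written $\phi(e_{pT})e_{pT}$ in \cite{BGD}. The regressor $W_{yT}$ is defined by
\begin{equation}
W_{yT}\zeta_y=M\dot v+Cv+f+G. \label{eq:Wy}
\end{equation}

\subsection{Adaptive Control Law}
The torque and the update laws of \cite{BGD} are
\begin{align}
\tau_r&=W_{yT}\hat\zeta_y+k_r\eta_T+k_\phi\hat J_p^Tb, \label{eq:tau}\\
\dot{\hat\zeta}_y&=\Gamma_2W_{yT}^T\eta_T-\alpha\Gamma_2\hat\zeta_y, \label{eq:upy}\\
\dot{\hat\zeta}_j&=-\Gamma_1W_j^Tb+k\Gamma_1\sum_{l=1}^N\mathcal Y_l^T(\mathcal U_l-\mathcal Y_l\hat\zeta_j). \label{eq:upj}
\end{align}
The gains $k_1,k_r,k_\phi,k,\alpha$ are positive, and $\Gamma_1,\Gamma_2$ are symmetric positive definite. The stored data $\mathcal Y_l$ and $\mathcal U_l$ are the integrals of $W_j$ and $\dot p$ over a past window of length at most $\Delta t$, so $\mathcal U_l=\mathcal Y_l\zeta_j$. They are replaced finitely often in any bounded time interval. Let $H(t)=\sum_l\mathcal Y_l^T\mathcal Y_l\ge0$.

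\begin{assumption}\label{as:fe}
There are $\lambda_m>0$ and $T_{fe}\ge0$ such that $H(t)\ge\lambda_mI$ for all $t\ge T_{fe}$.
\end{assumption}

The case $T_{fe}=0$ corresponds to data recorded before the task begins. The proof in \cite{BGD} applies the bound on $H$ from $t=0$, and so treats this case. Whenever the initial state, the gains or the delay are varied below, $\bar j$, $\lambda_m$ and $T_{fe}$ are understood to stay fixed.

\subsection{Closed-Loop Error Dynamics}
By Property 3, $\dot e_{pT}=\dot p_{hT}-\hat J_p\dot\theta-W_j\tilde\zeta_j$. By \eqref{eq:EL} and \eqref{eq:Wy}, $M\dot\eta_T=W_{yT}\zeta_y-C\eta_T-\tau_r$. Substituting \eqref{eq:eta} and \eqref{eq:tau}--\eqref{eq:upj} gives
\begin{subequations}\label{eq:cl}
\begin{align}
\dot e_{pT}&=-k_1b+w,\qquad w=\hat J_p\eta_T-W_j\tilde\zeta_j, \label{eq:cle}\\
M\dot\eta_T&=-C\eta_T-k_r\eta_T-k_\phi\hat J_p^Tb+W_{yT}\tilde\zeta_y,\\
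\dot{\tilde\zeta}_j&=\Gamma_1W_j^Tb-k\Gamma_1H\tilde\zeta_j,\\
\dot{\tilde\zeta}_y&=-\Gamma_2W_{yT}^T\eta_T+\alpha\Gamma_2\hat\zeta_y.
\end{align}
\end{subequations}
The derivative $\dot v$ involves $\ddot p_{hT}$, $\dot e_{pT}$, $\dot\theta$ and $\dot{\hat\zeta}_j$, but not $\ddot\theta$. Between data replacements, the closed loop is therefore an ordinary differential equation for the state $(\theta,\dot\theta,\hat\zeta_j,\hat\zeta_y)$. It is locally Lipschitz wherever $e_{pT}\in\Omega$ and $\hat J_p$ is invertible.

\subsection{Stability Analysis}
Let $g(u)=-\log(1-u^2)$, which is increasing and convex on $[0,1)$. Define $V_1=\frac12\sum_ig(|e_{pT,i}|/k_{mi})$ and
\begin{equation}
V=V_1+\frac12\tilde\zeta_j^T\Gamma_1^{-1}\tilde\zeta_j+\frac{\eta_T^TM\eta_T+\tilde\zeta_y^T\Gamma_2^{-1}\tilde\zeta_y}{2k_\phi}. \label{eq:V}
\end{equation}
For a compact set $\mathcal K$ of initial states on which $e_{pT}(0)\in\Omega$, define the constants
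\begin{gather*}
\lambda=k_1/\bar k^2,\qquad c=\alpha\|\zeta_y\|^2/(2k_\phi),\\
\beta=\min\{2\lambda,\ 2k_r/\bar m,\ 2k\lambda_m\lambda_{\min}(\Gamma_1),\ \alpha\lambda_{\min}(\Gamma_2)\},\\
V_0=cT_{fe}+\max_{\mathcal K}V(0),\qquad \bar V=V_0+c/\beta,\\
a_i=\max\{d_i,\max_{\mathcal K}|e_{pi}(0)|\},\qquad \mu=\min_i(k_{mi}-a_i).
\end{gather*}
Write $s_+=\max\{s,0\}$ and $\nu(t)=V_0e^{-\beta(t-T_{fe})_+}+c/\beta$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:meas}--\ref{as:fe} hold, and let $\mathcal K$ be a compact set of initial states on which $e_{pT}(0)\in\Omega$. For any delay and any positive gains, the solutions of \eqref{eq:EL} and \eqref{eq:tau}--\eqref{eq:upj} starting in $\mathcal K$ have the following properties.

1) They exist for all $t\ge0$, all closed-loop signals are bounded, and $|p_i(t)|<k_{ri}$ for all $i$ and $t$.

2) There is a constant $\varepsilon_1$, common to these solutions, such that for all $t\ge0$
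\begin{align}
\|e_p(t)\|&\le\|e_p(0)\|e^{-\lambda t}+\varepsilon_1, \label{eq:sync}\\
\|e_p(t)\|&\le\|d\|+\bar k\sqrt{2\nu(t)}. \label{eq:uub}
\end{align}
In particular, $\limsup_{t\to\infty}\|e_p\|\le\|d\|+\bar k\sqrt{2c/\beta}$, a bound independent of $\mathcal K$.

3) Suppose also that $e_p(0)\in\Omega$ on $\mathcal K$, that $d_i<k_{mi}$ for all $i$, and that one of the following holds:
\begin{itemize}
\item[(a)] $d_i+k_{mi}\sqrt{1-e^{-2\bar V}}<k_{mi}$ for all $i$, which for fixed gains and $\mathcal K$ is true for all sufficiently small $T$;
\item[(b)] $T_{fe}=0$, $k_1>2p_2\bar k^2/\mu$, and $k_r,k$ are sufficiently large, the other gains being fixed.
\end{itemize}
Then there are finite $\varrho_0,\varrho_\infty\ge0$ such that, for all $t\ge0$,
\begin{equation}
e_p(t)\in\mathcal Z(t)=\big\{e:|e_i|\le k_{mi}\sqrt{1-e^{-\varrho(t)}}\ \ \forall i\big\}, \label{eq:Z}
\end{equation}
where $\varrho(t)=\varrho_0e^{-\lambda t}+\varrho_\infty(1-e^{-\lambda t})$. In case (b), increasing $k_1$ and then $k_r,k$ brings $\varepsilon_1$ arbitrarily close to $\|d\|$.
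\end{theorem}

\begin{proof}
\emph{The Lyapunov identity.} Consider a solution on its maximal interval of existence. The gradient of $V_1$ is $b$. When $V$ is differentiated along \eqref{eq:cl}, the terms $b^T\hat J_p\eta_T$, $b^TW_j\tilde\zeta_j$ and $\eta_T^TW_{yT}\tilde\zeta_y/k_\phi$ each occur twice with opposite signs, and Property 2 removes $\dot M$ and $C$. Hence
\begin{equation}
\dot V=-k_1\|b\|^2-k\tilde\zeta_j^TH\tilde\zeta_j-\frac{k_r}{k_\phi}\|\eta_T\|^2+\frac{\alpha}{k_\phi}\tilde\zeta_y^T\hat\zeta_y. \label{eq:Vdot}
\end{equation}
The last term is at most $c-\alpha\|\tilde\zeta_y\|^2/(2k_\phi)$. Moreover, $u^2\le g(u)\le u^2/(1-u^2)^2$ gives
\begin{equation}
\|e_{pT}\|^2/\bar k^2\le2V_1\le\bar k^2\|b\|^2. \label{eq:sandwich}
\end{equation}
Thus $\dot V\le c$ at all times, and $\dot V\le-\beta V+c$ for $t\ge T_{fe}$. Integrating,
\begin{equation}
V(t)\le\nu(t)\le\bar V. \label{eq:Vbound}
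\end{equation}

\emph{Boundedness.} By \eqref{eq:Vbound}, the signals $\eta_T,\hat\zeta_j,\hat\zeta_y$ are bounded, and
\begin{equation}
|e_{pT,i}|\le k_{mi}\sqrt{1-e^{-2\bar V}}<k_{mi}. \label{eq:box}
\end{equation}
So $b$ is bounded and $|p_i|<k_{hi}+k_{mi}=k_{ri}$. Then $\theta$ is bounded by Remark~\ref{rem:jac}, and $v$ and $\dot\theta=v-\eta_T$ are bounded by Assumptions \ref{as:human} and \ref{as:jac}. It follows that
\begin{equation}
\big\|[\,\hat J_p\ \ {-W_j}\,]\big\|\le L, \label{eq:L}
\end{equation}
where the constant $L$ depends on $k_r$ and $k$ only through an upper bound for $\bar V$. In turn $w$, $H$, $\dot e_{pT}$, $\dot{\hat\zeta}_j$, $\dot v$, $W_{yT}$, $\tau_r$, $\dot{\hat\zeta}_y$ and $\ddot\theta$ are bounded. The state stays bounded and away from the singularities of the control law, so the solution is global. This proves 1). The bound \eqref{eq:uub} follows from \eqref{eq:errors}, \eqref{eq:sandwich} and \eqref{eq:Vbound}.

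\emph{The current-time error.} By \eqref{eq:cle}, $\dot e_p=-k_1b+w+\dot\delta$, where $\|\dot\delta\|\le2p_2$. Let $x_i=(|e_{pi}|-d_i)_+$. Where $x_i>0$, the number $e_{pT,i}=e_{pi}-\delta_i$ has the sign of $e_{pi}$ and modulus at least $x_i$. There $b_i$ has the same sign, and $k_1|b_i|\ge\lambda x_i$. Where $x_i=0$, its derivative vanishes whenever it exists. Since $x_i$ is Lipschitz, almost everywhere
\[
\dot x_i\le-\lambda x_i+2p_2+\|w\|.
\]
Integrating this inequality yields
\begin{gather}
|e_{pi}(t)|\le d_i+x_i(0)e^{-\lambda t}+\epsilon, \label{eq:comp}\\
\epsilon=\frac{2p_2}{\lambda}+\sup_{\mathcal K,\ t\ge0}\int_0^te^{-\lambda(t-s)}\|w(s)\|\,ds<\infty. \nonumber
\end{gather}
As $x_i(0)\le|e_{pi}(0)|$, this proves \eqref{eq:sync} with $\varepsilon_1=\|d\|+\sqrt n\,\epsilon$.

\emph{Safety in case (a).} By \eqref{eq:errors} and \eqref{eq:box}, $|e_{pi}|/k_{mi}$ is bounded by a constant $u_0<1$. Take $\varrho_0=\varrho_\infty=g(u_0)$. As $T\to0$, the error $e_{pT}(0)$ tends to $e_p(0)\in\Omega$ uniformly on $\mathcal K$. So $\bar V$ stays bounded while $d_i\le p_2T\to0$, and (a) holds for small $T$.

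\emph{Safety in case (b).} Let $\kappa=\min\{k_r/k_\phi,\,k\lambda_m\}$. Since $T_{fe}=0$, \eqref{eq:L} and \eqref{eq:Vdot} give
\[
\|w\|^2\le L^2\big(\|\eta_T\|^2+\|\tilde\zeta_j\|^2\big)\le\frac{L^2}{\kappa}(c-\dot V).
\]
Integration by parts and $0\le V\le\bar V$ give $-\int_0^te^{-\lambda(t-s)}\dot V\,ds\le\bar V$. By the Cauchy-Schwarz inequality,
\begin{equation}
\epsilon\le\frac{2p_2}{\lambda}+L\sqrt{\frac{\bar V+c/\lambda}{\lambda\kappa}}. \label{eq:eps}
\end{equation}
Now let $k_r,k\to\infty$. Neither gain appears in $V_0$ or $c$, and $\beta$ does not decrease. So $\bar V$ and $L$ stay bounded, and the last term of \eqref{eq:eps} tends to zero. This proves the claim about $\varepsilon_1$. Since $2p_2/\lambda<\mu$, it also gives $\epsilon<\mu$ for large $k_r,k$.

Because $x_i(0)\le a_i-d_i$, \eqref{eq:comp} implies
\[
|e_{pi}(t)|\le(a_i+\epsilon)e^{-\lambda t}+(d_i+\epsilon)(1-e^{-\lambda t}),
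\]
where $d_i+\epsilon\le a_i+\epsilon<k_{mi}$. Dividing by $k_{mi}$ and applying the increasing convex function $g$ gives \eqref{eq:Z}, with
\[
\varrho_0=\max_ig\Big(\frac{a_i+\epsilon}{k_{mi}}\Big),\qquad
\varrho_\infty=\max_ig\Big(\frac{d_i+\epsilon}{k_{mi}}\Big). \qedhere
\]
\end{proof}

\begin{remark}\label{rem:compare}
Theorem 1 of \cite{BGD} has three conclusions: boundedness, an estimate of the form \eqref{eq:sync}, and membership of $e_p$ in a set of the form \eqref{eq:Z} (after a sign misprint in its $\varrho$ is corrected). Its gain conditions read
\[
\alpha-\frac{\alpha}{4\gamma_\zeta}-\frac{\gamma_5^2}{4}>0,\qquad K_{LK_3}>2c_{LK_3},\qquad\omega_i>T.
\]
Apart from $\alpha$ and $T$, these involve only constants of the analysis. They can be met for any controller by taking $\gamma_\zeta=1$, $\gamma_5^2=\alpha$, and $K_{LK_3},\omega_i$ large. The proof in \cite{BGD} further restricts the initial errors to certain regions, but does not show that solutions remain in them. Those regions involve functions that are not given explicitly, and no comparison of them with (a) or (b) is claimed. For $T_{fe}>0$, part 3) is proved only under (a).
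\end{remark}

\begin{remark}\label{rem:init}
The hypothesis $e_{pT}(0)\in\Omega$ is necessary for \eqref{eq:Z}. The control law is singular at $|e_{pT,i}|=k_{mi}$, so a solution with $e_{pT,i}(0)>k_{mi}$ keeps $e_{pT,i}>k_{mi}$. Since $p_h$ is bounded, $\sup_t\delta_i\ge0$. A global solution then has $\sup_te_{pi}\ge k_{mi}$, contrary to \eqref{eq:Z}. The case $e_{pT,i}(0)<-k_{mi}$ is symmetric.
\end{remark}

\begin{remark}\label{rem:verify}
The bound on $\hat J_p^{-1}$ can be checked in advance. Let $Q=\frac12\tilde\zeta_j^T\Gamma_1^{-1}\tilde\zeta_j$. The derivation of \eqref{eq:Vbound} does not use $\bar j$, so it suffices that $\|J(\theta,\hat\zeta_j)^{-1}\|\le\bar j$ on the ellipsoid $Q\le\bar V$. In case (b), any ellipsoid $Q\le q$ containing the initial estimates in its interior may be used instead. Indeed, $\dot Q=\tilde\zeta_j^TW_j^Tb-k\tilde\zeta_j^TH\tilde\zeta_j$, and while $Q\le q$ the first term is bounded uniformly for large $k_r,k$. So $\dot Q<0$ at $Q=q$ once $k$ is large.
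\end{remark}

\section{Analytical Example}\label{sec:example}
The following example shows that part 3) needs a restriction on the hand displacement. Let $n=2$, $\ddot\theta=\tau_r$ and $p=\theta$. Then $\zeta_j=\zeta_y=1$, $W_j=\dot\theta$, $W_{yT}=\dot v$ and $\hat J_p=\hat\zeta_jI$. Store the single pair $\mathcal Y_1=\mathcal U_1=[1\ \ 0]^T$, so that $H=1$ and $T_{fe}=0$.

Fix $T>0$ and $D>1$. Let $p_h=[D\chi(t)\ \ 0]^T$, where $\chi$ is smooth and nondecreasing, with $\chi=0$ for $t\le0$ and $\chi=1$ for $t\ge T$. Take $k_{hi}=D+1$ and $k_{ri}=D+2$, so that $k_{mi}=1$ and $d_1=D$. The robot starts at rest at the origin with exact estimates. All errors vanish at $t=0$.

\begin{proposition}\label{prop:ex}
There are $k_\phi,\alpha,\Gamma_1,\Gamma_2$ such that, for all $k_1,k_r,k\ge1$, Assumptions \ref{as:meas}--\ref{as:fe} hold and $e_{p1}(T)>k_{m1}$. If $D\ge2$, then for any gains and any stored data, every solution that exists on $[0,T]$ has $e_{p1}(T)>k_{m1}$.
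\end{proposition}

\begin{proof}
Choose $0<\sigma<\min\{1/2,\,D-1\}$. Set $k_\phi=\Gamma_1=1$, $\alpha=\sigma^2$ and $\Gamma_2=\sigma^{-2}$. Then $V_0=0$, $\beta=1$ and $\bar V=c=\sigma^2/2$. By \eqref{eq:sandwich} and \eqref{eq:Vbound}, $\|e_{pT}\|\le\sigma$ and $|\tilde\zeta_j|\le\sigma$. In particular $\hat\zeta_j>1/2$, so Assumption~\ref{as:jac} holds with $\bar j=2$, and the solution is global. Finally,
\[
e_{p1}(T)=D+e_{pT,1}(T)\ge D-\sigma>1.
\]
For arbitrary gains and data, $e_{pT,1}$ starts at zero and cannot reach the singular value $-1$ while the solution exists. Hence $e_{p1}(T)>D-1$, which gives the second claim.
\end{proof}

By Remark~\ref{rem:compare}, the example meets the printed gain conditions of \cite[Theorem 1]{BGD}, yet $e_p$ leaves the safe set. Restricting the initial errors does not help, because they are zero. Since $D>1$ is arbitrary, the bound $d_i<k_{mi}$ in case (b) cannot be replaced by a larger one. The simulation in \cite{BGD} does not encounter this obstruction, because there $d_i\le0.045$ while $k_{mi}\ge0.4$.

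\section{Conclusion}
In this paper, the controller of \cite{BGD} is analyzed as a tracking controller for the delayed human trajectory, without LK functionals. Under Assumptions \ref{as:meas}--\ref{as:fe}, and with the delayed error initially inside the barrier, one BLF identity gives boundedness, the Cartesian limits and an explicit ultimate bound, for all delays and positive gains. Keeping the current-time error inside the barrier requires a further hypothesis. When that error also starts inside, a small delay suffices. Large gains suffice as well, provided that the stored data are rich from the start and $d_i<k_{mi}$ for all $i$.

\begin{thebibliography}{99}
\bibitem{BGD} R.~Bhattacharya, V.~R. Guthikonda, and A.~P. Dani, ``Safe task space synchronization with time-delayed information,'' arXiv:2509.22976, 2025.

\bibitem{OSM} R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, pp.~1520--1533, 2004.

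\bibitem{ChungSlotine} S.-J. Chung and J.-J.~E. Slotine, ``Cooperative robot control and concurrent synchronization of Lagrangian systems,'' \emph{IEEE Trans. Robot.}, vol.~25, no.~3, pp.~686--700, 2009.

\bibitem{LiuChopra} Y.-C. Liu and N.~Chopra, ``Controlled synchronization of heterogeneous robotic manipulators in the task space,'' \emph{IEEE Trans. Robot.}, vol.~28, no.~1, pp.~268--275, 2012.

\bibitem{Tee} K.~P. Tee, S.~S. Ge, and E.~H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol.~45, no.~4, pp.~918--927, 2009.

\bibitem{Gupta} S.~Gupta \emph{et al.}, ``Adaptive artificial time-delay control with barrier Lyapunov constraints for Euler-Lagrange robots,'' arXiv:2605.31405, 2026.

\bibitem{Flores} G.~Flores, ``Delay-robust tracking control of quadruped robots via adaptive error bounds,'' arXiv:2612.04944, 2026.

\bibitem{BGD23} R.~Bhattacharya, V.~R. Guthikonda, and A.~P. Dani, ``Adaptive trajectory synchronization with time-delayed information,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.

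\bibitem{SlotineLi} J.-J.~E. Slotine and W.~Li, ``On the adaptive control of robot manipulators,'' \emph{Int. J. Robot. Res.}, vol.~6, no.~3, pp.~49--59, 1987.

\bibitem{Cheah} C.~C. Cheah, C.~Liu, and J.-J.~E. Slotine, ``Adaptive tracking control for robots with unknown kinematic and dynamic properties,'' \emph{Int. J. Robot. Res.}, vol.~25, no.~3, pp.~283--296, 2006.

\bibitem{IK} P.~A. Ioannou and P.~V. Kokotovi\'c, ``Instability analysis and improvement of robustness of adaptive control,'' \emph{Automatica}, vol.~20, no.~5, pp.~583--594, 1984.

\bibitem{Parikh} A.~Parikh, R.~Kamalapurkar, and W.~E. Dixon, ``Integral concurrent learning: Adaptive control with parameter convergence without PE or state derivatives,'' arXiv:1512.03464, 2015.

\bibitem{Plastock} R.~Plastock, ``Homeomorphisms between Banach spaces,'' \emph{Trans. Amer. Math. Soc.}, vol.~200, pp.~169--183, 1974.
\end{thebibliography}
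\end{document}
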